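# Tight Query Complexity for Correlated Sampling of Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlated sampling lets two parties who share only a random seed draw from nearby distributions and usually obtain the same outcome. This paper determines its cost for autoregressive models accessed through next-symbol probabilities. Suppose that two outputs of length $T$ must coincide with constant probability whenever the models are within total variation distance $\delta$. We prove that the optimal number of queries is
$$\exp\Big(\Theta\big(\log^{3/2}T\,\big/\sqrt{\log(1/\delta)}\,\big)\Big)$$
for all $\delta$ between a small inverse power of $T$ and a constant. The main contribution is the lower bound, which is unconditional and covers adaptive and approximate samplers. It shows that every sampler with polynomially many queries loses a polynomial factor in $T$ relative to the classical guarantee. The proof differentiates the probability of a whole-trajectory event through a backward recursion, as is done for probabilistic constraints in reinforcement learning.

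**Index Terms**—correlated sampling, replicability, autoregressive models, query complexity, score function

## I. Introduction

Correlated sampling [1]–[3] has become a standard tool in learning theory. It is used in user-level privacy [4], replicable learning [5], [6], replicable reinforcement learning [7], [8], and language-model decoding [9]. With a shared seed, samples from two distributions at total variation distance $d$ can be made to differ with probability at most $2d/(1+d)$. This is optimal in general [10].

The classical procedures take time proportional to the size of the domain, which is exponential for sequences, trajectories and policies. This cost is a recurring obstacle. The most sample-efficient replicable algorithms of [7], [8] are computationally inefficient, and a closely related efficiency question is the main problem left open in [11]. There is cryptographic evidence of hardness when the distribution is specified only by a sampling algorithm [6].

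Language models and policies acting in known environments offer much stronger access, because their conditional probabilities can be evaluated. Total variation estimation for autoregressive models is studied in [12]. For coupling, the usual method works one symbol at a time [9], and its guarantee deteriorates with the horizon. For example, $T$ fair bits and $T$ bits of bias $\delta/\sqrt T$ are at distance $O(\delta)$, yet this method makes them agree with probability at most $e^{-\delta\sqrt T}$.

The question is whether polynomially many next-symbol queries can give a guarantee that does not depend on the horizon. Section II makes it precise. We know of no earlier superlinear lower bound. The difficulty is that a sampler may look ahead, backtrack and compare many continuations in any order.

One ingredient of our proof parallels an idea of Chen, Subramanian and Paternain [13]. They write the event that a trajectory stays safe as a product of indicators, integrate out the future one step at a time, and differentiate the resulting recursion to obtain an expected score. We use a similar score identity for the event that a sampler outputs a given string, and differentiate with respect to the model parameters along that string. Section III derives a negative answer and a quantitative trade-off. Section IV gives a sampler showing that the trade-off is tight.

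## II. Problem Formulation

Let $\Sigma$ be a finite alphabet with at least two symbols. A *model* $p$ assigns a distribution $p(\cdot\mid v)$ on $\Sigma$ to every prefix $v$ of length less than $T$. It induces the law $p(x)=\prod_t p(x_t\mid x_{<t})$ on $\Sigma^T$. We write $d(p,p')$ for the total variation distance between two such laws. A *query* submits any prefix $v$ and receives the exact vector $p(\cdot\mid v)$.

A *sampler* $\mathsf A$ receives a random seed $r$, makes adaptive queries and returns $\mathsf A(p,r)\in\Sigma^T$. Its computation and seed length are unrestricted. Its *cost* is the supremum over $p$ of the expected number of queries. It has *error* $\varepsilon$ if its output law is always within total variation distance $\varepsilon$ of $p$, and it is *exact* if $\varepsilon=0$.

**Definition 1.** A sampler is $(\delta,\rho)$-stable if $\mathbb P_r(\mathsf A(p,r)\ne\mathsf A(p',r))\le\rho$ whenever $d(p,p')\le\delta$.

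The quantity to be determined is
$$
Q^\star(T,\delta,\rho)=\inf_{\mathsf A}\ \operatorname{cost}(\mathsf A)\quad\text{s.t. $\mathsf A$ is exact and $(\delta,\rho)$-stable.}\tag{1}
$$
Reading the whole model makes (1) feasible whenever $\rho\ge2\delta/(1+\delta)$, at a cost exponential in $T$. Without the stability constraint, $T$ queries suffice. Logarithms are natural unless a base is shown.

## III. The Query Cost of Stability

The central quantity is a backward recursion. Let $\gamma$ be the standard Gaussian measure, and let $(\Omega_t,\nu_t)$ be finite measure spaces. Consider pairs $(z_t,\omega_t)\in\mathbb R\times\Omega_t$, $1\le t\le n$, with the product of the measures $\gamma\otimes\nu_t$. For a function $f\ge0$ of these pairs, put
$$
f_n=f,\qquad f_{t-1}=\int f_t\,d\gamma(z_t)\,d\nu_t(\omega_t),\qquad Z_t=-\log f_t,\qquad M=\max_{1\le t\le n}Z_t.\tag{2}
$$
A function of the first $t$ pairs is always integrated over those pairs only. In the application, $z$ lists the model parameters along a string and $f$ indicates that the sampler outputs that string. Then $f_t$ is a conditional probability that the output begins with its first $t$ symbols.

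**Theorem 1.** *Fix $\rho,\varepsilon\ge0$ with $\rho+2\varepsilon<1$. There are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $T^{-c}\le\delta\le1$. The cost $Q$ of every $(\delta,\rho)$-stable sampler with error $\varepsilon$ for binary models satisfies*
$$
\log Q\ \ge\ c\,\frac{\log^{3/2}T}{\sqrt{\log(e/\delta)}}.
$$

*Proof.* A small cost bounds $M$, and stability bounds a Fisher information. We pass repeatedly to shorter blocks of time and show that each passage lowers either the bound on $M$ or the information per symbol. Neither can fall indefinitely. Lemmas 1–3 supply the tools, Lemma 4 is the main estimate, and Lemma 5 carries out one passage.

Call $f$ an *ensemble* of length $n$ if $f_t\le1$ for all $t$ and its *mass* $m=f_0$ is positive. Let $\mathbb P_f$ be the law with density $f/m$, and let $\mathcal F_t$ be generated by the first $t$ pairs. All $Z_t$ are nonnegative and $\mathbb P_f$-almost surely finite.

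An ensemble is *regular* if $\sqrt f$ is Lipschitz in $z$, uniformly in $\omega$. Each $\sqrt{f_t}$ is then Lipschitz too, being an $L^2$ norm of $\sqrt f$ over the later variables. All gradients are taken in $z$. The score and information of a regular ensemble are
$$
\xi=\nabla\log f,\qquad J(f)=\mathbb E_f|\xi|^2=\frac4m\int|\nabla\sqrt f|^2.
$$

Fix an integer $\ell$ dividing $n$, and split time into consecutive cells of length $\ell$. Let $\tau(z)$ be the smallest of the cell averages of $z$. This function is $\ell^{-1/2}$-Lipschitz. An ensemble has *type* $(n,\Lambda,W,\kappa)$ if it is regular, has length $n$, and satisfies
$$
J(f)\le\Lambda,\qquad \mathbb E_f(M-W)_+\le1,\qquad \mathbb P_f(\tau\ge\kappa)=1.
$$

Part (a) of the first lemma is our counterpart of the differentiated recursion in [13].

**Lemma 1.**

*(a) If $f$ is regular, then $\mathbb P_f$-almost surely*
$$
-\frac{\partial Z_t}{\partial z_s}=\mathbf 1\{s\le t\}\,\mathbb E_f[\xi_s\mid\mathcal F_t].\tag{3}
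$$

*(b) If $f$ has type $(n,\Lambda,W,\kappa)$ with $\kappa\ge0$, then $W\ge-1$ and $\Lambda\ge\kappa^2n$.*

*(c) If $f$ is an ensemble, $0\le g\le f$ and $a>0$, then $\int g\,\mathbf 1\{g_t<af_t\text{ for some }t\}\le am$.*

*Proof.* For $s\le t$, differentiating (2) expresses $\partial f_t/\partial z_s$ as the integral of $f\xi_s$ over the pairs after $t$. Division by $f_t$ gives (3). For $s>t$, the function $f_t$ does not depend on $z_s$.

In (b), $M\ge0$ gives $W\ge-1$. Gaussian integration by parts gives
$$\kappa n\le\mathbb E_f\sum_tz_t=\mathbb E_f\sum_t\xi_t\le\sqrt{n\Lambda}.$$

For (c), let $A_t\in\mathcal F_t$ be the set on which $t$ is the first index with $g_t<af_t$. Then $\int_{A_t}g=\int_{A_t}g_t\le a\int_{A_t}f_t=a\int_{A_t}f$. Sum over $t$. ∎

**Lemma 2.** *Let $f$ be regular with $\mathbb P_f(M\le W,\ \tau\ge\kappa)\ge\beta>0$. Then there is an ensemble of type*
$$
\big(n,\ 29(J(f)+1)/\beta,\ W+1+\log(1/\beta),\ \kappa-\ell^{-1/2}\big).
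$$

*Proof.* Let $\chi(s)=\min\{1,(1-s)_+\}$ and define
$$
\sqrt g=\sqrt f\ \chi(M-W)\ \chi\big(\sqrt\ell\,(\kappa-\tau)\big).
$$
The factor $\chi(M-W)$ is a Lipschitz function of $\min_tf_t$. Hence $g\le f$ is a regular ensemble. Its mass is at least $\beta m$, and $\tau\ge\kappa-\ell^{-1/2}$ wherever $g>0$.

By (3), $|\nabla M|\le\max_t\mathbb E_f[\,|\xi|\mid\mathcal F_t]$. Doob's inequality gives $\mathbb E_f|\nabla M|^2\le4J(f)$. Since $2|\nabla\sqrt g|\le\sqrt f\,(|\xi|+2|\nabla M|+2)$, we obtain
$$J(g)\le\big(5\sqrt{J(f)}+2\big)^2/\beta\le29(J(f)+1)/\beta.$$

Where $g>0$, every $f_t$ with $t\ge1$ is at least $e^{-W-1}$. Lemma 1(c) with $a=\beta e^{-s}$ therefore gives
$$
\mathbb P_g\Big(\max_{t\ge1}(-\log g_t)>W+1+\log(1/\beta)+s\Big)\le e^{-s}.
$$
Integrating over $s\ge0$ finishes the proof. ∎

For $0<\theta\le1$, define the noise operator $U_\theta u(z,\omega)=\mathbb E\,u(z\cos\theta+\zeta\sin\theta,\omega)$, where $\zeta$ is a standard Gaussian vector.

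**Lemma 3.** *Let $f$ be any ensemble, let $E\subseteq\{M\le W,\ \tau\ge\kappa\}$, and put $u=\sqrt f\,\mathbf 1_E$. If $\int u\,U_\theta u\ge\beta m$ with $0<\beta\le1$, then there is an ensemble of type*
$$
\big(n,\ 1044\,\beta^{-4}\theta^{-2},\ W+1+2\log(4/\beta^2),\ \kappa-\ell^{-1/2}\big).
$$

*Proof.* Put $h=(U_\theta u)^2$. Jensen's inequality gives $h\le U_\theta f$, so $h_t\le1$ and $h_0\le m$. The Gaussian score formula reads
$$
\nabla U_\theta u=\cot\theta\ \mathbb E\big[\zeta\,u(z\cos\theta+\zeta\sin\theta,\omega)\big].
$$
By Bessel's inequality, $|\nabla U_\theta u|^2\le\theta^{-2}U_\theta(u^2)$. In particular, $\sqrt h$ is Lipschitz.

Let $g=\min\{u,U_\theta u\}^2$. It vanishes outside $E$ and is at most both $f$ and $h$. A product of two numbers equals their minimum times their maximum, so Cauchy–Schwarz gives $\beta m\le\sqrt{g_0}\sqrt{2m}$. Thus $h_0\ge g_0\ge\beta^2m/2$, and $h$ is a regular ensemble with $J(h)\le8/(\beta\theta)^2$.

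Apply Lemma 1(c) with $a=\beta^2/4$. It leaves a subset of $E$, of $g$-integral at least $\beta^2m/4$, on which $h_t\ge g_t\ge(\beta^2/4)e^{-W}$ for every $t\ge1$. This subset has $\mathbb P_h$-probability at least $\beta^2/4$. Now apply Lemma 2 to $h$. ∎

For the next two lemmas, let $k\ge10^9$ be an integer and set
$$
b=4^k,\qquad L=200,\qquad \lambda=10^{-4}\sqrt k,\qquad \Delta=10^{-12}k^{3/2}-1>0.
$$
Assume that $b$ divides $n$. Put $t_j=jn/b$, let $B_j=\{t_{j-1}+1,\dots,t_j\}$ be block $j$, and let $M_j=\max_{t\in B_j}Z_t$. Obtain $z^{(j)}$ from $z$ by replacing $z_{B_j}$ with $z_{B_j}\cos\theta+\zeta\sin\theta$. The *sensitivity* of block $j$ is
$$
\mu_j=\frac1m\int\mathbb E_\zeta\big|f_{t_j}(z^{(j)},\omega)-f_{t_j}(z,\omega)\big|.
$$

**Lemma 4.** *Let $f$ have type $(n,\Lambda,W,\kappa)$, and let $0<\theta\le1$ satisfy $\theta^2\Lambda\le L^2b$. If*
$$
\frac1b\sum_j\mathbb P_f(M_j\le W-\Delta)\le10^{-8},\tag{4}
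$$
*then $\bar\mu:=b^{-1}\sum_j\mu_j\le1/2$.*

*Proof.* **Step 1: a direction of differentiation for each block.** We use the Gaussian rotation of Maurey and Pisier [14]. Freeze all variables except $z_{B_j}$. For independent standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^{B_j}$, put $\zeta_s=\zeta\cos s+\zeta'\sin s$. For each $s$, the vectors $\zeta_s$ and $\dot\zeta_s=d\zeta_s/ds$ are independent and standard Gaussian. With $\sigma=\operatorname{sign}(f_{t_j}(\zeta_\theta)-f_{t_j}(\zeta_0))$, define
$$
V_j(a)=\int_0^\theta\mathbb E[\sigma\dot\zeta_s\mid\zeta_s=a]\,ds,\qquad e_j(a)=\mathbb E[\sigma\mid\zeta_\theta=a]-\mathbb E[\sigma\mid\zeta_0=a].
$$
Evaluated at $a=z_{B_j}$, both are $\mathcal F_{t_j}$-measurable. Clearly $|e_j|\le2$. Testing against a unit vector and using the independence of $\dot\zeta_s$ and $\zeta_s$ gives $|V_j|\le\theta$.

Write $\partial_j=\langle V_j,\nabla_{B_j}\rangle$. For bounded Lipschitz $H$, integration along the rotation gives
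$$
\int\partial_jH\,d\gamma^{\otimes B_j}=\mathbb E\big[\sigma\,(H(\zeta_\theta)-H(\zeta_0))\big]=\int He_j\,d\gamma^{\otimes B_j}.\tag{5}
$$
Put $\eta_j=\langle V_j,\xi_{B_j}\rangle$ and $\eta_j^t=\mathbb E_f[\eta_j\mid\mathcal F_t]$. By (3), $\partial_jZ_t=-\eta_j^t$ for $t\ge t_j$, and $\partial_jZ_t=0$ for $t\le t_{j-1}$.

Take $H=f_{t_j}$ in (5) and integrate the frozen variables. Together with $|V_j|\le\theta$, this yields
$$
\mathbb E_f\eta_j=\mu_j,\qquad \sum_j\mathbb E_f\eta_j^2\le\theta^2\Lambda\le L^2b.\tag{6}
$$
Taking $H=Ff$ instead gives, for bounded Lipschitz $F$,
$$
\mathbb E_f[\partial_jF]=\mathbb E_f[F\,(e_j-\eta_j)].\tag{7}
$$

**Step 2: nearby maxima are usually close.** Arrange the block indices, in order, as the leaves of a complete 4-ary tree of depth $k$. Below, $I$ ranges over its internal nodes, viewed as intervals of indices with consecutive quarters $I_1,\dots,I_4$. Put
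$$M_I=\max_{j\in I}M_j,\qquad G_I=M_{I_1}-M_{I_3},\qquad \bar M_I=\max\{M_I,W-\Delta\},$$
and use the notation $M_I,\bar M_I$ for leaves as well. Since $\bar M_I=\max_i\bar M_{I_i}$,
$$
\frac{|I|}4\,\big|\bar M_{I_1}-\bar M_{I_3}\big|\le|I|\bar M_I-\sum_{i=1}^4|I_i|\bar M_{I_i}.
$$
Summed over $I$, the right side telescopes to at most $b(\Delta+(M-W)_+)$. This has expectation at most $b(\Delta+1)$.

The gap $G_I$ differs from $\bar M_{I_1}-\bar M_{I_3}$ only if $M_j\le W-\Delta$ for all $j\in I_1$ or for all $j\in I_3$. Using (4) on each of the $k$ levels, and then Markov's inequality, we get
$$
\sum_I\frac{|I|}4\,\mathbb P_f(|G_I|>\lambda)\le10^{-8}kb+\frac{b(\Delta+1)}\lambda=2\cdot10^{-8}kb.\tag{8}
$$

**Step 3: integration by parts on all levels.** Choose a $C^1$ function $\phi$ with $|\phi|\le2\lambda$, $0\le\phi'\le1$, and $\phi'=1$ on $[-\lambda,\lambda]$. Let $t(I)$ be the first time in the blocks of $I_3$ at which $Z_t=M_{I_3}$. By Step 1, almost surely
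$$
\partial_jG_I=\eta_j^{t(I)}\quad(j\in I_2),\qquad \partial_jG_I=0\quad(j\in I_4).
$$

For these $j$, identity (7) holds with $F=\phi(G_I)$. To justify this, replace each $f_t$ by $f_t+a$, with $a>0$, in the definition of $Z_t$. This makes $F$ Lipschitz, preserves the maximizing times, and multiplies $\partial_jZ_t$ by $f_t/(f_t+a)$. Dominated convergence applies as $a\downarrow0$.

Let $\psi_I=\mathbf 1_{I_2}-\mathbf 1_{I_4}\in\mathbb R^b$. These vectors are orthogonal, because each sums to zero and is constant on every proper descendant of its node. Their squared norms sum to $kb/2$. Multiply (7) by $\psi_I(j)$, sum over $I$ and $j$, and use Cauchy–Schwarz with (6):
$$
\begin{aligned}
X:=\sum_I\sum_{j\in I_2}\mathbb E_f\big[\phi'(G_I)\,\eta_j^{t(I)}\big]
&=\mathbb E_f\Big\langle\sum_I\phi(G_I)\psi_I,\ e-\eta\Big\rangle\\
&\le\lambda\sqrt{2kb}\,(L+2)\sqrt b\ \le\ 2\cdot10^{-4}Lkb.
\end{aligned}\tag{9}
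$$

**Step 4: a lower bound on $X$.** Let $s(I)$ be the last time in the blocks of $I_2$. Pointwise,
$$
\phi'(G_I)\eta_j^{t(I)}\ge\eta_j^{s(I)}-\mathbf 1\{|G_I|>\lambda\}\,\big|\eta_j^{s(I)}\big|-\big|\eta_j^{t(I)}-\eta_j^{s(I)}\big|.
$$
We take expectations and sum each of the three terms over $I$ and $j\in I_2$.

The first sum is $\sum_jN_j\mu_j$, where $N_j$ counts the nodes with $j\in I_2$. For uniform $j$, this count is binomial with parameters $k$ and $1/4$, so its variance is $3k/16$. By Cauchy–Schwarz and (6), the first sum is at least $kb\bar\mu/4-Lb\sqrt k/2$.

By Cauchy–Schwarz, (6) and (8), the second sum is at most
$$\sqrt{2\cdot10^{-8}kb}\,\sqrt{kL^2b}=\sqrt2\cdot10^{-4}Lkb.$$

For the third sum, fix $j$. The intervals $I_3$ with $j\in I_2$ are disjoint, and there are at most $k$ of them. Bound each term by the largest displacement of the martingale $(\eta_j^t)_t$ during the blocks of $I_3$. Doob's inequality and the orthogonality of martingale increments bound the expected total by $2\sqrt k\,(\mathbb E_f\eta_j^2)^{1/2}$. Summing over $j$ gives at most $2Lb\sqrt k$.

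Comparing these three estimates with (9) gives
$$
\bar\mu\le4L\Big(\frac{5}{2\sqrt k}+(2+\sqrt2)\,10^{-4}\Big)<\frac12.\qquad∎
$$

**Lemma 5.** *Suppose that $\ell\ge16L^2$ divides $n/b$, and that some ensemble has type $(n,\Lambda,W,\kappa)$ with $\kappa\ge1/4$. Then some ensemble has one of the types*
$$
\begin{aligned}
&\text{(A)}\quad\big(n/b,\ \ 10^{19}\Lambda/b,\ \ W+22-10^{-12}k^{3/2},\ \ \kappa-\ell^{-1/2}\big),\\
&\text{(B)}\quad\big(n/b,\ \ \Lambda/(2b),\ \ W+22,\ \ \kappa-\ell^{-1/2}\big).
\end{aligned}
$$

*Proof.* Let $f$ be the given ensemble. Lemma 1(b) gives $\Lambda/b\ge\ell/16\ge L^2$, so $\theta:=L\sqrt{b/\Lambda}\le1$.

Draw $j$ uniformly, and draw the first $t_{j-1}$ pairs from $\mathbb P_f$. Let $g$ be $f_{t_j}$ with these pairs frozen. Almost surely, $g$ is a regular ensemble on block $j$, and $\mathbb P_g$ is the conditional law of that block. Its maximum in (2) is $M_j$, and $\mathbb P_g(\tau\ge\kappa)=1$. By (3) and Jensen's inequality, the mean of $J(g)$ is at most $\Lambda/b$.

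Suppose first that (4) fails. Then
$$
\mathbb P_g(M_j\le W-\Delta)-\frac{10^{-8}\,b}{2\Lambda}J(g)
$$
has mean greater than $10^{-8}/2$. So some $g$ has both $\mathbb P_g(M_j\le W-\Delta)\ge10^{-8}/2$ and $J(g)\le2\cdot10^8\Lambda/b$. Lemma 2 gives type (A).

Suppose instead that (4) holds. Let $E=\{M_j\le W+10,\ \tau\ge\kappa\}$ and $u=\sqrt g\,\mathbf 1_E$. The mean of $\mathbb P_g(E^c)$ is at most $1/10$. With $\omega$ fixed, any two points $z,z'$ satisfy
$$
u(z)u(z')\ge\frac{g(z)+g(z')-|g(z)-g(z')|}2-(g\mathbf 1_{E^c})(z)-(g\mathbf 1_{E^c})(z').
$$
Hence the mean of $g_0^{-1}\int u\,U_\theta u$ is at least $1-\bar\mu/2-1/5$, which exceeds $1/2$ by Lemma 4. For some $g$, Lemma 3 therefore applies with $\beta=1/2$. It gives type (B), because $16\cdot1044/L^2<1/2$ and $11+2\log16<22$. ∎

It remains to turn a sampler into an ensemble and iterate Lemma 5.

**Parameters.** A sampler for one horizon gives a sampler for every shorter horizon, by padding models with deterministic symbols. We may therefore assume $T=4^D$. Put
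$$
\alpha=\frac{1-\rho-2\varepsilon}4,\quad R=\frac{1044}{\alpha^6\delta^2},\quad S=\lceil2\log_2(16R)\rceil,\quad k=\Big\lfloor\frac D{2S}\Big\rfloor,\quad \ell=4^{D-Sk}.
$$
Then $\ell\ge\sqrt T$ and $S=O_\alpha(\log(e/\delta))$. By taking $c$ small and $T_0$ large, we can make $k$ exceed any prescribed constant. We can also ensure $\ell\ge16L^2$ and $(S+1)\ell^{-1/2}\le1/4$.

**Random models.** Let $\Sigma=\{\pm1\}$. Give each prefix $v$ an independent standard Gaussian $y_v$, and set $p_y(a\mid v)=\Phi(ay_v)$, where $\Phi$ is the Gaussian distribution function.

Encode a triple (string $x$, field $y$, seed $r$) as follows. Let $z_t=x_ty_{x_{<t}}$. Let $\omega_t$ consist of $x_t$ and the values of $y$ on the subtree rooted at the sibling prefix $(x_{<t},-x_t)$. Include $r$ in $\omega_1$. Take $\nu_t$ to be counting measure on $x_t$ times the law of the other entries. This encoding is a measure-preserving bijection when strings carry counting measure. Define
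$$
f=\prod_{t=1}^T\mathbf 1\{\mathsf A(p_y,r)_t=x_t\}.
$$
Then $f_t$ is the probability that the output begins with $x_{\le t}$, given $r$ and the values of $y$ outside the subtree rooted at $x_{\le t}$. So $f$ is an ensemble of mass one, and $\mathbb P_f$ describes a run on a random model.

**The cost controls $M$.** Say that a run *enters* $v$ if it queries or outputs a string beginning with $v$. Before doing so, it reads nothing in the subtree rooted at $v$. Whether it enters $v$ is therefore determined by $r$ and the values outside that subtree. In particular, $f_t>0$ implies that $x_{\le t}$ is entered.

A run with $q$ queries enters at most $q+1$ prefixes of length $t$. Thus $\int\mathbf 1\{f_t>0\}\le Q+1$, and
$$\mathbb P_f(Z_t>W)=\int f_t\,\mathbf 1\{f_t<e^{-W}\}\le(Q+1)e^{-W}.$$
For $W=\log(2T(Q+1)/\alpha)$, a union bound gives $\mathbb P_f(M>W)\le\alpha/2$.

**Accuracy controls $\tau$.** If $x$ is drawn exactly from $p_y$, the $z_t$ are independent with density $2\Phi$ relative to $\gamma$. Their mean is $1/\sqrt\pi>1/2$. A Chernoff bound shows that $\tau<1/2$ has probability at most $Te^{-\Omega(\ell)}$, which is at most $\alpha/2$ for large $T$. The sampler's error adds at most $\varepsilon$. Hence $E=\{M\le W,\ \tau\ge1/2\}$ satisfies $\mathbb P_f(E^c)\le\varepsilon+\alpha$.

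**Stability controls the information.** Let $\theta=\alpha\delta/\sqrt T$ and $y'=y\cos\theta+\zeta\sin\theta$, where $\zeta$ is an independent copy of $y$. The symbol after $v$ is distributed as the sign of an $N(y_v,1)$ variable. By data processing, the relative entropy between $p_y(\cdot\mid v)$ and $p_{y'}(\cdot\mid v)$ is at most $(y_v-y'_v)^2/2$. This bound is independent of the probability of reaching $v$, and its mean is at most $\theta^2/2$.

The chain rule and Pinsker's inequality give $\mathbb E\,d(p_y,p_{y'})\le\theta\sqrt T/2$. So the distance exceeds $\delta$ with probability at most $\alpha/2$.

Run the sampler on both models with the same seed. The outputs agree and both encoded runs lie in $E$ with probability at least
$$1-\rho-\alpha/2-2(\varepsilon+\alpha)\ge\alpha.$$
With $u=f\mathbf 1_E=\sqrt f\,\mathbf 1_E$, this probability equals $\int u\,U_\theta U'u$, where $U'$ applies the same noise to the values of $y$ stored in $\omega$. The operator $U_\theta$ is positive semidefinite, and $U'$ is a self-adjoint contraction that commutes with it. Therefore $\int u\,U_\theta u\ge\alpha$. Lemma 3 now provides an ensemble of type
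$$
\big(T,\ RT,\ W_0,\ \tfrac12-\ell^{-1/2}\big),\qquad W_0=\log(Q+1)+\log T+O_\alpha(1).
$$

**Iteration.** Apply Lemma 5 a total of $S$ times, ending at length $\ell$. The parameter $\kappa$ stays at least $1/4$. Let $S_A$ be the number of steps of type (A). Lemma 1(b), applied to the last ensemble, gives
$$
R\,(10^{19})^{S_A}\,2^{-(S-S_A)}\ge\frac1{16},\qquad W_0+22S-10^{-12}k^{3/2}S_A\ge-1.
$$
The first inequality implies $(2\cdot10^{19})^{S_A}\ge2^{S/2}$, so $S_A\ge S/130$. Also $D\le4Sk$, so $\log T\le6Sk$. Once $k$ exceeds a constant depending on $\alpha$, the second inequality yields
$$
\log Q\ge10^{-15}Sk^{3/2}\ge10^{-15}\,\frac{D^{3/2}}{8\sqrt S}.
$$
Since $S=O_\alpha(\log(e/\delta))$, Theorem 1 follows. ∎

The exponent $3/2$ has precedents in Talagrand's small-ball estimate for the Brownian sheet [15] and in private continual counting [16], [17]. The telescoping of extreme values in Step 2 is in the spirit of the tree-based lower bound of [17]. Those works concern prefix sums, which are linear in the input. Here $Z_t$ is a nonlinear function determined by the sampler, and identity (3) takes the place of linearity. The iteration in Lemma 5 is what makes the dependence on $\delta$ logarithmic.

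## IV. A Matching Sampler

To show that Theorem 1 is tight, we keep weighted lists of strings and thin them on a binary tree of time intervals. The construction combines Poisson-process sampling [18], divide-and-conquer resampling [19], and the squared-sine window used for spherical cubes [20].

**Theorem 2.** *Let $w\ge2$, $D=\lceil\log_2T\rceil$ and $K=(1+4\pi^2/w^2)^{D+1}$. There is an exact sampler of cost at most $16\cdot4^De^{wD}$ such that, for all models $p,p'$ at distance $d$,*
$$
\mathbb P_r\big(\mathsf A(p,r)\ne\mathsf A(p',r)\big)\le\frac{2d}{1+d}+2\sqrt{2(K-1)d}+\frac1T.
$$

*Proof.* By padding, assume $T=2^D$. Define
$$
\Gamma(s)=\frac2{ws}\sin^2\Big(\frac{\pi\log s}w\Big)\mathbf 1\{1\le s\le e^w\}.
$$
Then $\int\Gamma=1$ and $0\le\Gamma\le1$.

**Shared randomness.** We define *tables* recursively. At level $0$, the *candidates* are the symbols. At level $j\ge1$, take a table of level $j-1$ and, for each of its atoms $a$, a further independent table of level $j-1$. The candidates are the pairs $(a,a')$ with $a'$ an atom of the table attached to $a$. At every level, each candidate $c$ receives an independent unit-rate Poisson process on $(0,\infty)$. The *atoms* are the pairs $(c,u)$ with $u$ a point of that process.

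An atom $a$ of level $j$ thus consists of a string $x(a)$ of length $2^j$ and some real marks. By repeated use of Campbell's formula, the intensity measure of the atoms is counting measure on strings times Lebesgue measure on marks. Integrals below refer to this measure. Tables do not depend on the model.

**Weights.** Given a preceding prefix $v$, define candidate masses and atom weights by
$$
\bar P_0(c\mid v)=p(c\mid v),\qquad \bar P_j((a,a')\mid v)=P_{j-1}(a\mid v)\,P_{j-1}(a'\mid v\,x(a)),
$$
$$
P_j((c,u)\mid v)=\Gamma\big(u/\bar P_j(c\mid v)\big).
$$
The weight is zero if the candidate mass is zero. Integrating out $u$ recovers $\bar P_j$. Hence $P_j(\cdot\mid v)$ is a probability density whose string marginal is the law of the next $2^j$ symbols.

The *list* of a table consists of its atoms of positive weight, ordered by their ratios $u/\bar P_j$. Let $\bar S_j$ be the total candidate mass and $S_j$ the total weight. Both have mean one. Given the candidates, the ratios form a Poisson process of rate $\bar S_j$ on $[1,e^w]$. Each point independently belongs to a candidate chosen in proportion to its mass.

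A list therefore has $e^w-1$ atoms on average. Computing it requires one list of the level below, followed by one more for each atom of that list. So a level-$D$ list takes at most $e^{wD}$ queries in expectation.

We claim that the ratio sequence has a law that does not depend on $p$ or $v$, and that, given this sequence, the string of each listed atom has the correct conditional law. At level $0$ this follows from the Poisson description. Suppose it holds at level $j-1$, and condition on the ratio sequences of all the constituent lists. This fixes all candidate masses, whose joint law does not depend on $p$ or $v$. Each candidate of positive mass then spells $xx'$ with probability $p(x\mid v)p(x'\mid vx)$. The Poisson description gives the claim at level $j$.

Since weights are at most one, the law of total variance gives $\operatorname{Var}\bar S_j\le2\operatorname{Var}S_{j-1}$ and $\operatorname{Var}S_j\le\operatorname{Var}\bar S_j+1$. With $\bar S_0=1$, we obtain $\mathbb E S_D^2\le2T$.

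**Output.** Write $P$ for the level-$D$ weight at the empty prefix, and put $\beta=1/(8T^2)$. In each round, take a fresh shared table and independent shared standard exponential variables $E_a$, one for each atom. Accept the atoms with $E_a\le\beta P(a)$. If there are any, output the string of the one minimizing $E_a/P(a)$. Otherwise start another round.

The selection uses only weights and independent variables, so the claim above makes the sampler exact. A round ends the run with probability $\mathbb E[1-e^{-\beta S_D}]\ge\beta-\beta^2T\ge\beta/2$. Wald's identity gives the stated cost.

**Distance between the weights.** Use primes for the quantities built from $p'$. For probability densities, write $H(F,F')=1-\int\sqrt{FF'}$.

Given a candidate, $\log u-\log\bar P_j$ has density $g(s)=(2/w)\sin^2(\pi s/w)$ on $[0,w]$ under $P_j$. The derivative of $\sqrt g$ has squared $L^2$ norm $\pi^2/w^2$, so $H(g,g(\cdot-s))\le\pi^2s^2/(2w^2)$. Also $\sqrt{ab}\,\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$ for $a,b>0$, because $|s|\le|\sinh s|$. Integrating over candidates gives
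$$
H(P_j,P'_j)\le(1+4\pi^2/w^2)\,H(\bar P_j,\bar P'_j).\tag{10}
$$

Let $H_j^*(v)$ denote the left side of (10) at prefix $v$. Let $H_j(v)$ be the same distance between the two laws of the next $2^j$ symbols. Applying Cauchy–Schwarz to the marks of the first atom of a candidate gives
$$
H(\bar P_j,\bar P'_j)\le H^*_{j-1}(v)+\sum_{x\in\Sigma^{2^{j-1}}}\sqrt{p(x\mid v)p'(x\mid v)}\ H^*_{j-1}(vx).
$$
With the stars removed, the right side equals $H_j(v)$. Induction and (10) give $H(P,P')\le K\,H(p,p')$.

Let $h_x$ be the value of $H$ for the two conditional laws of the marks given the string $x$. Then
$$\sum_x\sqrt{p(x)p'(x)}\,h_x=H(P,P')-H(p,p')\le(K-1)d,$$
where we used $H(p,p')\le d$. Total variation distance is at most $\sqrt{2H}$. So the total variation distance $d^*$ between $P$ and $P'$ satisfies
$$
d^*\le d+\sum_x\min\{p(x),p'(x)\}\sqrt{2h_x}\le d+\sqrt{2(K-1)d}.\tag{11}
$$

**Agreement.** In one round, let $Y=\sum_a\max\{P(a),P'(a)\}$. Then $\mathbb EY=1+d^*$ and $\mathbb EY^2\le8T$. At least one run accepts an atom with probability at most $\beta(1+d^*)$. Both accept the same atom and nothing else with probability at least
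$$
\mathbb E\Big[\beta e^{-\beta Y}\sum_a\min\{P(a),P'(a)\}\Big]\ge\beta(1-d^*)-8T\beta^2.
$$
Conditioning on the first round in which either run accepts, the outputs differ with probability at most $2d^*/(1+d^*)+1/T$. The map $s\mapsto2s/(1+s)$ is increasing and 2-Lipschitz on $[0,\infty)$, so (11) finishes the proof. ∎

**Corollary 1.** *Fix $\rho,\delta_0\in(0,1)$ with $2\delta_0/(1+\delta_0)<\rho$. There is $c>0$ such that, for all large $T$ and uniformly over $T^{-c}\le\delta\le\delta_0$ and over finite alphabets with at least two symbols,*
$$
\log Q^\star(T,\delta,\rho)=\Theta\bigg(\frac{\log^{3/2}T}{\sqrt{\log(1/\delta)}}\bigg).
$$

*Proof.* The lower bound is Theorem 1, applied to models supported on two symbols. For the upper bound, fix a small $a\in(0,1)$ and take
$$w=2\pi\sqrt{\frac{D+1}{a\log(1/\delta)}}$$
in Theorem 2. We may assume $c\le1$, so $w\ge2$. Then $K\le\delta^{-a}$, and $(K-1)\delta\le\delta^{1-a}-\delta\le a$ by the weighted arithmetic–geometric mean inequality. The disagreement probability is at most $2\delta_0/(1+\delta_0)+2\sqrt{2a}+1/T$. This is below $\rho$ for small $a$ and large $T$. The logarithm of the cost is $O(wD)$. ∎

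For constant $\delta$, the optimal cost is therefore $T^{\Theta(\sqrt{\log T})}$. For a budget of $T^a$ queries, with $a$ a large constant, the largest tolerable distance is $T^{-\Theta(1/a^2)}$. In particular, no sampler of polynomial cost has disagreement probability at most $T^{o(1)}d(p,p')$ for all pairs of models, since it would be $(T^{-o(1)},1/2)$-stable.

## V. Conclusions

We determined the query complexity of correlated sampling from next-symbol probabilities, up to a constant factor in the exponent. A horizon-free guarantee costs $\exp(\Theta(\log^{3/2}T))$ queries, and every polynomial budget forces a polynomial loss. The lower bound rests on one property of the backward recursion for a trajectory event: its logarithmic derivatives form martingales, whatever the order of the sampler's queries.

The result is asymptotic, and the constants in the lower bound are far too weak to be informative at practical horizons. It concerns general models behind an oracle, so it does not restrict samplers that exploit a known structure such as independence. Natural next questions are the leading constant in the exponent and the model classes for which the lower bound persists.
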